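# Causal Effect Identification in Partially Gaussian LiNGAM Models with Latent Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tramontano et al. (2024a) gave graphical criteria for the generic identifiability of causal effects in linear acyclic models with latent confounders, assuming that every noise is non-Gaussian. We let an arbitrary subset of the noises be Gaussian and allow arbitrary Gaussian confounding. We obtain necessary and sufficient graphical criteria for total and direct effects, with a known or an unknown graph, all checkable in polynomial time. We then consider models that also constrain the Gaussian covariance. When the non-Gaussian noises are pure and include that of the treatment, uniqueness of the total effect reduces to a rank condition that can be tested in randomized polynomial time.

## 1 Introduction

When experiments are unavailable, the effect of an intervention must be deduced from observational data and structural assumptions. In linear structural equation models, what can be deduced depends on the noise. Gaussian data reveal only a mean and a covariance matrix. In the linear non-Gaussian acyclic model (LiNGAM) of Shimizu et al. (2006), the data also reveal the direction in which each noise moves the observed variables, even in the presence of latent confounders (Hoyer et al., 2008b; Salehkaleybar et al., 2020).

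Tramontano et al. (2024a) used this fact to decide graphically whether an individual effect is identifiable. They require all noises, observed and latent, to be non-Gaussian, and they list the relaxation of this requirement as a future direction. The difficulty is that Gaussian noises reveal no directions. The compatible models can then form continuous families, and it no longer suffices to match columns to nodes.

In this paper, we treat an arbitrary set of Gaussian noises.

### 1.1 Contribution

- With unrestricted Gaussian confounding, we give complete graphical criteria for total and direct effects, for an unknown graph (Section 3.1) and a known graph (Section 3.2). The treatment itself may have Gaussian noise. When no noise is Gaussian, we recover three of the four criteria of Tramontano et al. (2024a) and correct the fourth.
- With a constrained Gaussian covariance and pure noises, we give a complete criterion for the total effects of treatments with non-Gaussian noise (Section 3.3). It decides uniqueness, although it uses only a Jacobian. For these effects, the types of the other noises need not be known if competing models are also generic.
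- The graphical criteria can be checked in deterministic polynomial time, and the Jacobian criterion in randomized polynomial time (Section 3.5).

## 2 Problem Definition

### 2.1 Notation

Let $\mathcal G$ be a directed acyclic graph on $\mathcal V=\mathcal O\cup\mathcal L$, with observed nodes $\mathcal O$, latent nodes $\mathcal L$, and $p=|\mathcal V|$. As in Tramontano et al. (2024a), $\mathcal G$ is *canonical*: each latent node has no parents and at least two children.

We write pa, ch, an and de for parents, children, ancestors and descendants. Each node is its own ancestor and descendant. Put $\mathrm{de}_o(t)=\mathrm{de}(t)\cap\mathcal O$ and $P_v=\mathrm{pa}(v)\cap\mathcal O$. Let $C_t=\{t\}$ for observed $t$ and $C_t=\mathrm{ch}(t)$ for latent $t$. Finally, $\rho(Y,P)$ is the largest number of vertex-disjoint directed paths from $Y$ to $P$, with paths of length zero allowed.

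### 2.2 Model

Let $A_{vu}$ be the coefficient of $u\to v$, and define

$$W=\mathbf I-A_{o,o},\qquad \Lambda=[\,\mathbf I\;\;A_{o,l}\,],\qquad B'=W^{-1}\Lambda .$$

The columns of $\Lambda$ and $B'$ are $\lambda_t$ and $b_t$, and the rows of $W$ are $W_v$. Thus $W_vb_t=\lambda_{vt}$, and $\lambda_t$ is supported on $C_t$. For distinct $i,j\in\mathcal O$, the *total effect* of $j$ on $i$ is $b_j(i)$ and the *direct effect* is $A_{ij}$.

Let $T\subseteq\mathcal V$ be the set of nodes with non-Gaussian noise. The observed vector is

$$V_o=\sum_{t\in T}b_tN_t+Z. \tag{1}$$

The $N_t$ are independent and non-Gaussian, and $Z$ is a Gaussian vector independent of them. Constants count as Gaussian. We study two versions of (1).

**The free model.** The Gaussian law of $Z$ is unrestricted. It accounts for the noises outside $T$ and for any Gaussian confounders omitted from $\mathcal G$. No moments of the $N_t$ are assumed.

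**The structured model.** Here $\operatorname{Cov}(Z)=\Gamma(A,\eta)$, where $\eta$ ranges over a nonempty open set. The map $\Gamma$ is a known polynomial that does not involve the edges leaving $T\cap\mathcal L$. The main example puts an independent Gaussian noise at each node outside $T$:

$$\Gamma(A,\eta)=\sum_{t\notin T}\eta_t\,b_tb_t^\top,\qquad \eta_t>0. \tag{2}$$

In this model each $N_t$ is required to be *pure*. This means that it is non-constant and that its characteristic function satisfies $r^{-2}\log|\varphi_t(rs)|\to0$ as $r\to\infty$, in Lebesgue measure on bounded sets of $s$. Laplace, exponential, uniform, logistic and Student laws are pure.

### 2.3 Identifiability

A *competitor* of a model is a model in the allowed class that gives $V_o$ the same law. We mark its parameters with tildes. An effect is *generically identifiable* if, for all $A$ outside a Lebesgue null set and all allowed noises, every competitor has the same value of the effect. In the structured model, the null set is a set of pairs $(A,\eta)$. Competitors need not be generic.

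With a **known graph**, competitors have the same $\mathcal G$ and $T$. With an **unknown graph**, they may have any canonical graph $\tilde{\mathcal G}$ with observed nodes $\mathcal O$ and $\tilde T\cap\mathcal O=T\cap\mathcal O$. In that case they must be faithful: for $t\in\tilde T$, the support of $\tilde b_t$ is the set of observed descendants of $t$ in $\tilde{\mathcal G}$. This is the assumption of Salehkaleybar et al. (2020), on which the earlier unknown-graph criteria also rest.

## 3 Main Results on Causal Effect Identification

Sections 3.1 and 3.2 concern the free model. The competitors constructed for them leave $Z$ unchanged, so the criteria also hold when $Z=0$ is imposed. With $T=\mathcal V$, that is the setting of Tramontano et al. (2024a). Proofs are in Appendix B.

### 3.1 Identification with an Unknown Graph

Write $\mathrm{an}_T(v)=\mathrm{an}(v)\cap T$, and let

$$Q_i=\{k\in\mathcal O\setminus\{i\}:\ \mathrm{an}_T(k)\subseteq \mathrm{an}_T(i)\setminus\{i\}\}.$$

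A node $l\in T\cap\mathcal L$ is a *twin* of $k\in T\cap\mathcal O$ if $\mathrm{de}_o(l)=\mathrm{de}_o(k)$. By acyclicity, $l$ is then a parent of $k$, and its other children are proper descendants of $k$. Write $k\Rightarrow v$ if $v\ne k$ is a child of a twin of $k$.

**Theorem 3.1 (Total causal effect).** Without knowledge of the graph, the total effect of $j$ on $i$ is generically identifiable if and only if one of the following holds:

1. $j\in T$, and no twin of $j$ has a directed path to $i$ avoiding $j$;
2. $j\notin T$ and $j\notin Q_i$.

**Theorem 3.2 (Direct causal effect).** Without knowledge of the graph, the direct effect of $j$ on $i$ is generically identifiable if and only if there is no sequence $k_0\Rightarrow\cdots\Rightarrow k_m$, with $m\ge0$ and $k_0\in\{j\}\cup\mathrm{ch}(j)$, such that

$$k_m\in\mathrm{an}(Q_i)\setminus T,\qquad\text{or}\qquad m\ge1\ \text{ and }\ k_m=i. \tag{3}$$

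For $T=\mathcal V$, Theorem 3.1 is Theorem 3.3 of Tramontano et al. (2024a). Their Theorem 3.4 does not account for sequences with $m\ge2$, which are needed.

**Example 3.3.** Take $T=\mathcal V$ and the edges $j\to a\to k\to i$ and $j\to i$. Add two latent nodes with coefficient vectors $e_j+\alpha e_k$ and $e_k+\beta e_i$. Then $j\Rightarrow k\Rightarrow i$, and no shorter sequence qualifies. Exchanging the columns of both $j$ and $k$ with those of their twins replaces $A_{ij}$ by $A_{ij}-\alpha\beta$.

### 3.2 Identification with a Known Graph

A non-Gaussian noise that does not enter the equation of $v$ can serve as an instrument for that equation. However, the data do not label the noises, so an instrument may be confused with a noise that does enter it.

**Definition 3.4.** For $v\in\mathcal O$, the *instruments* and the *redundant instruments* are

$$\mathcal I_v=\{t\in T:v\notin C_t\},\qquad F_v=\{t\in\mathcal I_v:\rho(\mathcal I_v\setminus\{t\},P_v)=\rho(\mathcal I_v,P_v)\}.$$

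Nodes $s,t\in T$ are *exchangeable*, written $s\sim t$, if they belong to exactly the same sets $F_v$. The *stable instruments* are

$$\mathcal I_v^*=\{t\in T:\ \text{every } s\sim t\text{ belongs to }\mathcal I_v\}.$$

**Theorem 3.5.** For generic $A$, every competitor satisfies $\tilde b_{\pi(t)}\propto b_t$ for all $t\in T$, for some permutation $\pi$ of $T$. A permutation occurs in this way if and only if $\pi(t)\sim t$ for all $t$.

**Theorem 3.6 (Total causal effect).** With knowledge of the graph, the total effect of $j$ on $i$ is generically identifiable if and only if

$$\rho(\mathcal I_v^*\cup\{j\},P_v)=\rho(\mathcal I_v^*,P_v)\qquad\text{for all }v\in\mathrm{an}(i)\cap\mathcal O. \tag{4}$$

**Theorem 3.7 (Direct causal effect).** With knowledge of the graph, the direct effect of $j\in P_i$ on $i$ is generically identifiable if and only if

$$\rho(\mathcal I_i^*,P_i)>\rho(\mathcal I_i^*,P_i\setminus\{j\}). \tag{5}$$

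**Corollary 3.8.** Let $T=\mathcal V$. An observed node $k$ is exchangeable with $l\ne k$ if and only if $l$ is a latent parent of $k$ and

$$\mathrm{ch}(l)\setminus\{k\}\subseteq\mathrm{ch}(g)\qquad\text{for all }g\in\mathrm{pa}(k)\cup\{k\}.$$

The total effect of $j$ on $i$ is generically identifiable exactly when no such pair has $k=j$ and a directed path from $l$ to $i$ avoiding $j$. The direct effect of $j\in P_i$ is generically identifiable exactly when no such pair has $k\in(\{j\}\cup\mathrm{ch}(j))\setminus\{i\}$ and $i\in\mathrm{ch}(l)$.

These are Theorems 3.8 and 3.9 of Tramontano et al. (2024a), with the removal of $k$ from $\mathrm{ch}(l)$ and the restriction $k\ne i$ made explicit.

### 3.3 Identification with a Known Gaussian Structure

In the structured model, $\Gamma$ can rule out further competitors. Let $\theta$ consist of $\eta$, the coefficients of the edges not leaving $T\cap\mathcal L$, and vectors $\mu_t\in\mathbb R^{C_t}$ for $t\in T$. Here $\mu_t=\lambda_t$ for latent $t$, while for observed $t$ the vector $\mu_t$ adds a free scale. Define the polynomial map

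$$\Psi(\theta)=\big((m_t)_{t\in T},\,\Gamma\big),\qquad m_t=W^{-1}\mu_t .$$

**Definition 3.9.** Let $l\in T\cap\mathcal L$ be a parent of $k\in T\cap\mathcal O$. The pair $(k,l)$ is *coupled* if, for generic $\theta$, there is a direction $\dot\theta$ along which

$$\dot m_k=m_l,\qquad \dot m_t=0\ \ (t\ne k),\qquad \dot\Gamma=0. \tag{6}$$

This is a linear system in $\dot\theta$ whose matrix is the Jacobian of $\Psi$.

**Theorem 3.10.** Consider the structured model with a known graph, and let $j\in T$.

1. The total effect of $j$ on $i$ is generically identifiable if and only if there is no coupled pair $(j,l)$ such that $l$ has a directed path to $i$ avoiding $j$.
2. Suppose that $j\in P_i$ and that the children of $j$ in $\mathrm{an}(i)\setminus\{i\}$ lie in $T$. The direct effect is generically identifiable if and only if no coupled pair $(k,l)$ has $k\in(\{j\}\cup\mathrm{ch}(j))\setminus\{i\}$ and $i\in\mathrm{ch}(l)$.

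**Remark 3.11 (A version without purity).** Let the $N_t$ be arbitrary non-Gaussian variables with finite variances. Constrain the model by requiring $\Omega=\operatorname{Cov}(WV_o)$ to be positive definite with prescribed zeros, none of them between two children of a node in $T\cap\mathcal L$. Theorem 3.10 then holds with $\eta=\Omega$ and $\Gamma=W^{-1}\Omega W^{-\top}$.

The next result removes the need to know $T$, at the price of requiring competitors to be generic too.

**Theorem 3.12.** Fix $\mathcal G$. Consider either the free models for all sets $\tilde T\ni j$, or one structured model for each such set. Suppose the total effect of $j$ on $i$ is generically identifiable, with the graph known, in the model with set $T\ni j$. After a null set is removed from each parameter space, any two models with sets $T$ and $\tilde T$ and the same observational law have the same total effect.

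### 3.4 Examples

Consider one instrument for two treatments, with edges $I\to X_r\to Y$ and latent confounders $X_r\leftarrow L_r\to Y$ for $r=1,2$. Both treatment effects are identifiable when $T=\mathcal V$.

1. **A Gaussian treatment.** Let $T=\{I,X_1,L_2\}$. Then $\mathcal I_Y^*=\{I,X_1\}$, and both effects remain identifiable under arbitrary Gaussian confounding.
2. **More non-Gaussianity can hurt.** Add $L_1$ to this set. Then $X_1\sim L_1$ and $\mathcal I_Y^*=\{I\}$. Neither effect is identifiable in the free model.
3. **A Gaussian instrument.** Let $T=\{X_1,X_2,L_1,L_2\}$. Then $\mathcal I_Y^*=\emptyset$, so the free model identifies neither effect. Under (2), $\Gamma$ determines $A_{X_1I}$, $A_{X_2I}$ and the single combination $A_{YX_1}A_{X_1I}+A_{YX_2}A_{X_2I}$. System (6) would move one effect while fixing the other and this combination, which is impossible. Hence both effects are identifiable in the structured model.

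### 3.5 Certifying Identifiability

**Theorem 3.13.** The criteria of Theorems 3.1 and 3.2 can be checked in deterministic polynomial time. Those of Theorems 3.6 and 3.7 need $O(p^2)$ maximum-flow computations. For the covariance (2), and for that of Remark 3.11, the criteria of Theorem 3.10 can be checked with error probability at most $2^{-\kappa}$ in time polynomial in $p$ and $\kappa$.

The last test contains the problem of generic low-rank matrix completion (Singer and Cucuringu, 2010). Let $H$ be a graph on $\{1,\dots,n\}$ and let $x_1,\dots,x_n\in\mathbb R^d$ be generic, with $d\le n$. Call a non-edge $\{k,i\}$ *locally determined* if every first-order motion that preserves $\langle x_a,x_b\rangle$ on the edges of $H$ also preserves $\langle x_k,x_i\rangle$.

**Proposition 3.14.** Deciding whether $\{k,i\}$ is locally determined reduces in polynomial time to the problem in Theorem 3.10(1), with covariance (2) and $|T|=2$.

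An efficient graphical version of Theorem 3.10 would therefore solve this completion problem deterministically in every rank.

## 4 Related Work

With all noises non-Gaussian, Salehkaleybar et al. (2020) and Schkoda et al. (2024) describe the ambiguity between observed and latent columns, and Tramontano et al. (2024a) turn it into criteria for single effects. Dai et al. (2026) characterize distributional equivalence with cycles and arbitrary latent structure. Boushehrian et al. (2026) give sufficient conditions for identifying direct effects with cycles and latent variables. These latent-variable results all exclude Gaussian noises.

Two of our tools have close precedents. Dai et al. (2026) compare models through path ranks up to a permutation of the columns. Tramontano, Drton and Etesami (2024b) use one linear system per node, analyzed by path ranks, under nonparametric confounding. Condition (5) has the form of their criterion, with a different set of instruments.

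Among models with some Gaussian noises, Hoyer et al. (2008a) treat the fully observed case, and Chen and Chan (2013) treat Gaussian confounders with non-Gaussian observed noises. Shuai et al. (2023) give sufficient conditions for non-Gaussian treatments with Gaussian confounders and covariates. Wang and Seigal (2026) study overcomplete independent component analysis with one Gaussian source. Yang et al. (2022) characterize recovery of the whole structure when observed variables may lack a noise of their own, which resembles our case $Z=0$. To our knowledge, no earlier criterion for single effects is complete for arbitrary $T$.

For identification from covariances alone, Foygel et al. (2012) give an efficient sufficient criterion, and Dörfler et al. (2024) give a complete polynomial-space algorithm.

## 5 Conclusions

Complete and efficient identification criteria exist for every set of Gaussian noises when Gaussian confounding is unrestricted. Two cases of the structured model are not settled here.

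***Gaussian treatments.*** Theorem 3.10 requires $j\in T$. Without this assumption, the problem includes identification from covariances alone.

***Gaussian components.*** For covariance (2), we do not know whether a comparable criterion holds without purity.

## A Notions from Algebra and Probability

**Ranks.** By the Lindström–Gessel–Viennot lemma (Gessel and Viennot, 1985), $[B']_{P,Y}$ has rank at most $\rho(Y,P)$, with equality for generic $A$. Apply this to rows $\{j,i\}$ and columns $\{j,l\}$, where $l$ is a latent parent of $j$. The equality

$$b_l(i)=b_l(j)\,b_j(i) \tag{7}$$

holds identically if every directed path from $l$ to $i$ meets $j$, and fails generically otherwise. We also use column $j$ of $W^{-1}W=\mathbf I$:

$$e_j=b_j-\sum_{w\in\mathrm{ch}(j)}A_{wj}b_w. \tag{8}$$

**Varieties.** Let $\mathcal X$ be the complex Zariski closure of the image of a real polynomial map $\Psi$. A nonzero polynomial vanishes only on a null set. Hence, if $\Psi(\theta)$ lies in a variety $\mathcal Y$ for a non-null set of real $\theta$, then $\mathcal X\subseteq\mathcal Y$. A permutation $\pi$ of coordinates has finite order, so

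$$\pi\Psi(\theta)\in\mathcal X\text{ on a non-null set}\quad\Longrightarrow\quad\pi\mathcal X=\mathcal X. \tag{9}$$

For generic $\theta$, the tangent space of $\mathcal X$ at $\Psi(\theta)$ is the image of the Jacobian (generic smoothness; Hartshorne, 1977, Lemma III.10.5). Below, a permutation $\pi$ of $T$ acts by moving column $t$ to position $\pi(t)$.

**Lemma A.1.** The law of (1) determines the set of lines spanned by the nonzero $b_t$, $t\in T$. In the structured model, it also determines $\Gamma$.

*Proof.* We use Theorem 10.3.1 of Kagan, Linnik and Rao (1973). Suppose a random vector has two representations as an affine image of independent non-constant variables, each with nonzero, pairwise non-proportional columns. If a column of one representation is proportional to no column of the other, then its variable is Gaussian.

Write $Z$ as an affine image of independent Gaussian variables, and merge the terms of (1) that lie on a common line. By Cramér's theorem, a merged variable is non-Gaussian exactly when it includes some $N_t$. This proves the first claim.

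With pure noises, $r^{-2}\log|\varphi_{V_o}(rx)|$ converges to $-\tfrac12x^\top\Gamma x$ in measure on bounded sets. This proves the second. ∎

For generic $A$, the $b_t$ are nonzero and pairwise non-proportional, because latent nodes have at least two children. A competitor with the same $T$ therefore satisfies $\tilde b_{\pi(t)}\propto b_t$ for a unique permutation $\pi$.

## B Proofs and Lemmas

### B.1 Proofs of Section 3.1

Let $S=T\cap\mathcal O$. Take $A$ generic, so that $b_t$ has support $\mathrm{de}_o(t)$. For observed nodes, write $u\preceq v$ if $\mathrm{an}_T(u)\subseteq\mathrm{an}_T(v)$. A *selection* is a map $\tau$ sending each $s\in S$ to itself or to one of its twins. Selections are injective.

**Lemma B.1.** Every competitor has a selection $\tau$ with $\tilde b_s\propto b_{\tau(s)}$ for all $s\in S$. All proper observed ancestors of $i$ in $\tilde{\mathcal G}$ lie in $Q_i$.

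*Proof.* By Lemma A.1 and faithfulness, each $\mathrm{de}_o(t)$ with $t\in T$ is closed under descendants in $\tilde{\mathcal G}$. So $u\preceq v$ whenever $u$ is an observed ancestor of $v$ in $\tilde{\mathcal G}$.

For $s\in S$, choose $\tau(s)\in T$ with $\tilde b_s\propto b_{\tau(s)}$. The descendants of $s$ in $\tilde{\mathcal G}$ form the set $\mathrm{de}_o(\tau(s))$. By closedness, this set is contained in $\mathrm{de}_o(s)$. It contains $s$, so it also contains $\mathrm{de}_o(s)$. Thus $\tau$ is a selection, and $s$ has the same descendants in both graphs.

A proper observed ancestor $u$ of $i$ in $\tilde{\mathcal G}$ satisfies $u\preceq i$. If $i\in\mathrm{an}_T(u)$, then $u$ would also descend from $i$ in $\tilde{\mathcal G}$, contradicting acyclicity. Hence $u\in Q_i$. ∎

Order $\mathcal O$ by listing the equivalence classes of $\preceq$ in an order compatible with $\preceq$. Each class contains at most one node of $S$; put that node first. If $i\notin S$, put $i$ last in its class. Write $u\trianglelefteq v$ if $u\preceq v$ and $u$ is not after $v$. This is a partial order, with

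$$\{u\ne i:u\trianglelefteq i\}=Q_i,\qquad \{v:s\trianglelefteq v\}=\mathrm{de}_o(s)\quad(s\in S).$$

Let $\mathcal U$ be the group of matrices with unit diagonal whose $(v,u)$ entry vanishes unless $u\trianglelefteq v$.

**Lemma B.2.** Let $\tau$ be a selection. If $\tilde W\in\mathcal U$ satisfies $\tilde Wb_{\tau(s)}\in\mathbb Re_s$ for all $s\in S$, then some competitor has $\tilde A_{o,o}=\mathbf I-\tilde W$. In particular, this applies to the inverse of any matrix in $\mathcal U$ whose columns $s\in S$ are $b_{\tau(s)}/b_{\tau(s)}(s)$.

*Proof.* Give $\tilde{\mathcal G}$ the edge $u\to v$ for all distinct $u\trianglelefteq v$. Give each $s\in S$ a suitably scaled copy of $N_{\tau(s)}$.

For each $t\in T\setminus\tau(S)$, create a latent node with children $\mathrm{de}_o(t)$, coefficients $\tilde Wb_t$ and noise $N_t$. The set $\mathrm{de}_o(t)$ has at least two elements, since $t$ is latent or has a twin. It is upward closed for $\preceq$, so it contains the support of $\tilde Wb_t$ and is the descendant set of the new node in $\mathcal O$. With $Z$ unchanged, this model is faithful and reproduces (1). ∎

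*Proof of Theorem 3.1.* For $j\in T$, the two lemmas show that the possible effects are $b_j(i)$ and the ratios $b_l(i)/b_l(j)$ over twins $l$ of $j$. Apply (7).

Now let $j\notin T$. If $j\notin Q_i$, the effect is zero in every competitor by Lemma B.1. If $j\in Q_i$, the $(i,j)$ entry of the matrix inverted in Lemma B.2 can be chosen freely. ∎

*Proof of Theorem 3.2.* Put $R=\mathrm{an}(Q_i)\cap\mathcal O$. Then $R\subseteq Q_i\cup\{i\}$, and $i\in R$ implies $i\notin T$.

For a candidate row $\tilde W_i$, let $\delta=W_i-\tilde W_i$ and $y=\delta W^{-1}$, so that $y_k=\delta b_k$. By (8), the direct effect changes by

$$\delta(j)=y_j-\sum_{w\in\mathrm{ch}(j)}A_{wj}y_w. \tag{10}$$

For $s\in S\setminus\{i\}$, the condition $\tilde W_ib_{\tau(s)}=0$ reads

$$y_s=0\ \text{ if }\tau(s)=s,\qquad \sum_{v\in\mathrm{ch}(l)}\lambda_{vl}\,y_v=\lambda_{il}\ \text{ if }\tau(s)=l\ne s. \tag{11}$$

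*Sufficiency.* In any competitor, Lemma B.1 gives (11) and shows that $\delta$ is supported on $Q_i$. Hence $y$ is supported on $R$.

Suppose $\delta(j)\neq0$. By (10), some $k\in\{j\}\cup\mathrm{ch}(j)$ has $y_k\ne0$. If $k\notin T$, then (3) holds. Otherwise $k\in S\setminus\{i\}$, and (11) shows that either $k\Rightarrow i$, or $k\Rightarrow v$ for some $v$ with $y_v\ne0$. In the second case, repeat the argument from $v$. By acyclicity this ends in a sequence satisfying (3).

*Necessity.* Take a shortest qualifying sequence. Its nodes $k_0,\dots,k_{m-1}$ lie in $S\cap R$. For $r<m$, let $\tau(k_r)$ be a twin with child $k_{r+1}$, and let $\tau$ fix the rest of $S$.

Set $y=0$ outside $R$. The equations (11) are triangular and determine $y$ from the free coordinates $y_v$, $v\in R\setminus T$. Thus (10) is an affine function of these coordinates. Its coefficients depend only on $\Lambda$ and the edges leaving $j$.

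Consider the coefficient of $y_{k_m}$, or the constant term if $k_m=i\notin R$. Back-substitution writes it as a sum over qualifying subsequences ending at $k_m$. By minimality only the whole sequence contributes, so it is a nonzero product of edge coefficients and their inverses.

We must choose $y$ so that $\delta(j)\ne0$ and $\delta=yW$ is supported on $Q_i$. Since $R$ contains all its observed ancestors, $\delta$ is supported on $R$. If $i\notin R$, nothing more is required.

If $i\in R$, we also need

$$y_i-\sum_{w\in\mathrm{ch}(i)\cap R}A_{wi}y_w=0.$$

The sum is nonempty. Its nodes lie outside $T$, because nodes of $Q_i\cap T$ are ancestors of $i$. In this case $k_m\in R\setminus T$, so the linear part of (10) is nonzero. It does not involve the $A_{wi}$, so generically it is not a multiple of this constraint. Hence some solution has $\delta(j)\ne0$.

Finally, take any matrix $\tilde W$ supplied by Lemma B.2 for $\tau$, and replace its row $i$ by $W_i-\delta$. The result lies in $\mathcal U$ and, by (11), satisfies the hypothesis of that lemma. ∎

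### B.2 Proofs of Section 3.2

Write $\delta_v=W_v-\tilde W_v$, a row vector supported on $P_v$. A competitor with permutation $\pi$ has $\tilde Wb_t$ supported on $C_{\pi(t)}$. Equivalently, for every $v\in\mathcal O$,

$$\delta_vb_t=\lambda_{vt}\qquad\text{for all }t\in\pi^{-1}(\mathcal I_v). \tag{12}$$

Conversely, any solutions of these systems give a competitor. If $\pi(t)$ is latent, give it coefficients $\tilde Wb_t$ and noise $N_t$. If $\pi(t)=v$ is observed, then $\tilde Wb_t=ce_v$ with $c\ne0$, and we give $v$ the noise $cN_t$. Keep $Z$.

Fix a topological order of $\mathcal O$. Let $\mathbb K_v$ be the field of rational functions in the coefficients of edges into nodes before $v$ and of latent edges into $v$. System (12) at $v$ is defined over $\mathbb K_v$, and the $A_{vw}$ with $w\in P_v$ are indeterminates over $\mathbb K_v$.

A *$v$-circuit* is a minimal subset of $T$ whose vectors $b_t|_{P_v}$ are dependent over $\mathbb K_v$. By the rank formula, $F_v$ is the union of the $v$-circuits contained in $\mathcal I_v$.

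*Proof of Theorem 3.5.* The first claim was noted after Lemma A.1. For an initial segment $U$ of the order, let $\mathcal X_U$ be the Zariski closure of the set of matrices $(W^{-1}\mu_t)_{t\in T}$ restricted to the rows $U$, where $\mu_t\in\mathbb R^{C_t}$.

Suppose (12) is solvable at every node of $U$, for a non-null set of $A$. The permuted matrices then lie in $\mathcal X_U$, so $\pi\mathcal X_U=\mathcal X_U$ by (9). Generic ranks are maximal ranks over $\mathcal X_U$. Therefore

$$\rho(\pi(Y),P)=\rho(Y,P)\qquad\text{for all }Y\subseteq T,\ P\subseteq U. \tag{13}$$

*Necessity.* Suppose $\pi$ occurs on a non-null set, so that (13) holds with $U=\mathcal O$. Let $D$ be a $v$-circuit, with dependency $\sum_{t\in D}c_tb_t|_{P_v}=0$. All $c_t$ are nonzero, and they can be chosen not to involve edges into $v$. Then

$$\sum_{t\in D}c_tb_t(v)=\sum_{t\in D}c_t\lambda_{vt},$$

which vanishes identically exactly when $D\subseteq\mathcal I_v$. So $F_v$ is the union of the $v$-circuits that remain dependent when row $v$ is added. By (13), $\pi(F_v)=F_v$ for every $v$, which says that $\pi(t)\sim t$ for every $t$.

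*Sufficiency.* Suppose $\pi$ preserves every $F_v$. Assume inductively that (12) is generically solvable at all nodes before $v$. By (13), $\pi$ preserves the family of $v$-circuits. The circuits contained in $\pi^{-1}(\mathcal I_v)$ therefore have union $\pi^{-1}(F_v)=F_v$.

So every dependency among the left sides of (12) is supported on $F_v$. The right sides vanish there, because $F_v\subseteq\mathcal I_v$. Hence (12) is solvable at $v$ over $\mathbb K_v$. ∎

**Lemma B.3.** As $\pi$ ranges over the permutations of Theorem 3.5, the solutions $\delta_v$ of (12) span

$$\operatorname{Ann}(\mathcal I_v^*)=\{\delta\text{ supported on }P_v:\ \delta b_t=0\text{ for all }t\in\mathcal I_v^*\}.$$

This holds over $\mathbb K_v$, and over $\mathbb R$ for generic $A$.

*Proof.* Each such $\pi$ satisfies $\mathcal I_v^*\subseteq\pi^{-1}(\mathcal I_v)\cap\mathcal I_v$. So every solution lies in $\operatorname{Ann}(\mathcal I_v^*)$.

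The identity permutation gives $\operatorname{Ann}(\mathcal I_v)$. For $t\in\mathcal I_v\setminus\mathcal I_v^*$, choose $s\sim t$ outside $\mathcal I_v$. The transposition of $s$ and $t$ gives the solvable system

$$\delta\in\operatorname{Ann}(\mathcal I_v\setminus\{t\}),\qquad \delta b_s=\lambda_{vs}\ne0.$$

Its solutions form an affine hyperplane missing the origin, so they span $\operatorname{Ann}(\mathcal I_v\setminus\{t\})$.

Since $s\notin F_v$, also $t\notin F_v$. This space therefore contains a vector $\delta^t$ with $\delta^tb_t=1$. Any $\delta\in\operatorname{Ann}(\mathcal I_v^*)$ differs from $\sum_t(\delta b_t)\delta^t$ by an element of $\operatorname{Ann}(\mathcal I_v)$. ∎

*Proof of Theorem 3.6.* Condition (4) at $v$ says that $\delta b_j=0$ for every $\delta\in\operatorname{Ann}(\mathcal I_v^*)$. Put $d=\tilde b_j-b_j$. From $\tilde W\tilde b_j=Wb_j$ we obtain

$$d_u=\sum_{w\in P_u}A_{uw}d_w+\delta_u\tilde b_j. \tag{14}$$

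If $d$ vanishes on $P_u$, this reduces to $d_u=\delta_ub_j$. Under (4), induction over $\mathrm{an}(i)\cap\mathcal O$ therefore gives $d_i=0$ for every competitor.

Suppose (4) fails at $v$. By Lemma B.3 and Theorem 3.5, we can choose $\pi$ and a solution $\delta_u$ over $\mathbb K_u$ at each $u$ such that $\delta_vb_j\ne0$. In (14), the $d_w$ and $\delta_u\tilde b_j$ belong to $\mathbb K_u$, while the $A_{uw}$ are indeterminates over it. Hence $d_u\ne0$ whenever $d_w\ne0$ for some $w\in P_u$.

It follows that $d_v\ne0$, whether or not $d$ vanishes on $P_v$. Following a directed path from $v$ to $i$ shows that $d_i$ is a nonzero rational function. ∎

*Proof of Theorem 3.7.* By Lemma B.3, $A_{ij}$ is identifiable exactly when every element of $\operatorname{Ann}(\mathcal I_i^*)$ vanishes at $j$. This says that row $j$ of $[B']_{P_i,\mathcal I_i^*}$ is not in the span of the other rows, which is (5). ∎

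*Proof of Corollary 3.8.* Now $P_v\subseteq\mathcal I_v$, so trivial paths cover $P_v$ and every instrument outside $P_v$ is redundant.

Let $k\in P_v$. If $k$ has a parent $g\notin\mathrm{pa}(v)$, the edge $g\to k$ replaces its trivial path, so $k$ is redundant. Otherwise, any nontrivial path to $k$ meets another node of $P_v$ or starts at a latent parent of $v$, so $k$ is not redundant.

Writing $\mathrm{Pa}(t)=\mathrm{pa}(t)\cup\{t\}$, we conclude that $t\notin F_v$ exactly when $\mathrm{Pa}(t)\subseteq\mathrm{Pa}(v)$. By acyclicity, distinct observed nodes are not exchangeable. A latent $l$ is exchangeable with $k$ exactly when $\mathrm{ch}(l)=\{v:\mathrm{Pa}(k)\subseteq\mathrm{Pa}(v)\}$, which is the stated condition.

The nodes of $\mathcal I_v\setminus\mathcal I_v^*$ belong to no circuit in $\mathcal I_v$. So a combination of vectors $b_t|_{P_v}$, $t\in\mathcal I_v$, with nonzero coefficients lies in the span of those indexed by $\mathcal I_v^*$ exactly when all its indices are in $\mathcal I_v^*$. An observed $k\ne v$ is in $\mathcal I_v^*$ exactly when no latent $l\sim k$ has child $v$. Apply this to $b_j$ in Theorem 3.6, and to (8) in Theorem 3.7, where $b_i|_{P_i}=0$. ∎

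### B.3 Proofs of Section 3.3

Let $\mathcal X$ be the Zariski closure of the image of $\Psi$. It is invariant under rescaling columns. Let $g_{a\leftarrow b}(\varepsilon)$ add $\varepsilon$ times column $b$ to column $a$, leaving $\Gamma$ unchanged.

If $l\in T$ is a latent parent of $k\in T$, then $\mathcal X$ is invariant under $g_{l\leftarrow k}(\varepsilon)$. Indeed, $\mu_l+\varepsilon\mu_k$ is supported on $C_l$, and $\Gamma$ does not depend on $\mu_l$.

**Lemma B.4.** Suppose competitors with permutation $\pi$ exist on a non-null set of parameters. If $k\in T\cap\mathcal O$ and $\pi(k)\ne k$, then $l=\pi^{-1}(k)$ and $l'=\pi(k)$ are latent parents of $k$, and both $(k,l)$ and $(k,l')$ are coupled.

*Proof.* The vector $b_l\propto\tilde b_k$ vanishes on $P_k$ but not at $k$. Hence $\lambda_{kl}=W_kb_l\ne0$, and $l$ is a latent parent of $k$. The same argument applied to $\tilde b_{l'}\propto b_k$ handles $l'$.

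By Lemma A.1 and (9), $\pi\mathcal X=\mathcal X$. So $\mathcal X$ is invariant under

$$\pi^{-1}g_{l'\leftarrow k}(\varepsilon)\,\pi=g_{k\leftarrow l}(\varepsilon)\qquad\text{and}\qquad \pi\, g_{l\leftarrow k}(\varepsilon)\,\pi^{-1}=g_{k\leftarrow l'}(\varepsilon).$$

Differentiating at $\varepsilon=0$ shows that the right side of (6) is tangent to $\mathcal X$, for both pairs. By generic smoothness, it lies in the image of the Jacobian for generic $\theta$. The system is real, so it has a real solution. ∎

**Lemma B.5.** If $(k,l)$ is coupled, there is a nonempty open set of parameters that have a competitor whose permutation is the transposition of $k$ and $l$.

*Proof.* Choose a generic real parameter with all coordinates nonzero. Near it, the Jacobian has constant rank and (6) is solvable. The solution of least norm is then a smooth vector field. Its flow $\theta(\varepsilon)$, started at $\theta$, satisfies

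$$\Psi(\theta(\varepsilon))=g_{k\leftarrow l}(\varepsilon)\,\Psi(\theta).$$

Fix a small $\varepsilon\ne0$, and let $\theta$ range over a small open set on which this flow is defined and keeps all coordinates nonzero.

Obtain $\theta'$ from $\theta$ by replacing $\mu_l$ with $\mu_k+\varepsilon\mu_l$. Obtain $\theta''$ from $\theta(\varepsilon)$ by replacing $\mu_l(\varepsilon)$ with $\mu_k(\varepsilon)-\varepsilon\mu_l(\varepsilon)$. Their columns in positions $(k,l)$ are

$$(m_k,\ m_k+\varepsilon m_l)\qquad\text{and}\qquad(m_k+\varepsilon m_l,\ m_k),$$

respectively. All other columns, and $\Gamma$, agree. Exchanging the two noises and absorbing the scales into the noises gives equal laws. The map $\theta\mapsto\theta'$ is linear and invertible, so $\theta'$ ranges over an open set. So does its projection to $(A,\eta)$. ∎

*Proof of Theorem 3.10.* If an effect is not generically identifiable, then competitors with one fixed permutation $\pi$ change it on a non-null set.

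(1) A competitor's total effect is $b_l(i)/b_l(j)$, where $l=\pi^{-1}(j)$. If this differs from $b_j(i)$, then $l\ne j$. The pair $(j,l)$ is coupled by Lemma B.4, and (7) gives a path from $l$ to $i$ avoiding $j$. Conversely, given such a pair, Lemma B.5 and (7) change the effect almost everywhere on an open set.

(2) Let $K=(\{j\}\cup\mathrm{ch}(j))\setminus\{i\}$. By (8), the change $\delta_i(j)$ is a combination of the $\delta_ib_k$, $k\in K$, with generically nonzero coefficients. Terms with $k\notin\mathrm{an}(i)$ vanish, and all remaining $k$ lie in $T$.

If $\delta_i(j)\ne0$, some $k\in K\cap T$ has $\tilde W_ib_k=-\delta_ib_k\ne0$. Thus $i\in C_{\pi(k)}$, and so $\pi(k)\ne k$. By Lemma B.4, $(k,\pi(k))$ is a coupled pair of the stated kind.

Conversely, given such a pair $(k,l)$, use the competitors of Lemma B.5. They satisfy $\delta_ib_w=0$ for $w\in K\setminus\{k\}$. In the notation of that lemma,

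$$\delta_im_k=-\mu''_l(i)=\varepsilon\,\mu_l(\varepsilon)(i)\ne0.$$

Exactly one term of the combination is nonzero, so the direct effect changes. ∎

*Proof of Remark 3.11.* Now $\Gamma=\operatorname{Cov}(V_o)$, which the law determines. In Lemma B.5, give the non-Gaussian noises small enough variances that their contribution to the covariance is dominated by $\Gamma$. Use the remainder as the covariance of $Z$ in both models. The rest of the proof is unchanged. ∎

*Proof of Theorem 3.12.* For free models, delete $\Gamma$ from $\Psi$ and from (6). Lemmas B.4 and B.5 and Theorem 3.10(1) then hold with the same proofs.

Remove the parameters with zero or proportional columns. Consider each bijection $\pi:T\to\tilde T$ with $\pi\mathcal X_T\ne\mathcal X_{\tilde T}$. One of these two varieties is not contained in the other, so the parameters of that model that map into the intersection form a null set. Remove these finitely many null sets too.

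Two remaining models with the same law are matched by a bijection satisfying $\pi\mathcal X_T=\mathcal X_{\tilde T}$. If $\pi(j)=j$, their effects agree. Otherwise, as in Lemma B.4, $l=\pi^{-1}(j)$ and $\pi(j)$ are latent parents of $j$. Since $\mathcal X_{\tilde T}$ is invariant under $g_{\pi(j)\leftarrow j}$, the variety $\mathcal X_T$ is invariant under $g_{j\leftarrow l}$. Hence $(j,l)$ is coupled in the model with set $T$. By Theorem 3.10(1), every directed path from $l$ to $i$ meets $j$. The effects agree by (7). ∎

### B.4 Proofs of Section 3.5

*Proof of Theorem 3.13.* The sets $Q_i$, the twins and the sequences in (3) are found by reachability computations. Each value of $\rho$ is a maximum flow with unit vertex capacities. All the $F_v$ together need $O(p^2)$ values and determine the $\mathcal I_v^*$. Conditions (4) and (5) need $O(p)$ more.

Coupling is equality of the generic ranks of the Jacobian and of the Jacobian augmented by the right side of (6). These matrices have $O(p^2)$ rows and columns, with entries of degree $O(p)$. They can be evaluated exactly in polynomial time using $W^{-1}$.

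Their minors have degree $O(p^3)$, and there are at most $p^2$ pairs to test. By the Schwartz–Zippel lemma, a nonzero polynomial of degree $D$ vanishes at a uniform point of $\{1,\dots,M\}^n$ with probability at most $D/M$. So some $M=O(2^\kappa p^5)$ gives all ranks correctly with probability at least $1-2^{-\kappa}$. ∎

*Proof of Proposition 3.14.* Take $\mathcal O=\{1,\dots,n\}\cup\{j\}$ with the single observed edge $j\to i$. Let $T=\{j,l\}$, where $l$ has children $j$ and $i$. Add the following Gaussian latent nodes:

- $d$ common factors, each with children $1,\dots,n$;
- one with children $a,b$ for each non-edge $\{a,b\}\ne\{k,i\}$ of $H$;
- one with children $j,k$ and one with children $j,i$.

Put $\Omega=W\Gamma W^\top$. The column equations in (6) are solvable and force $\dot A_{ij}=\alpha$ for a generically nonzero $\alpha$. The remaining equation is

$$\dot\Omega=-\alpha\,(e_i\,\Omega_{j,\cdot}+\Omega_{\cdot,j}\,e_i^\top).$$

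Up to symmetry, its right side is supported on the entries $(i,i)$, $(i,j)$ and $(i,k)$, and it is nonzero at $(i,k)$.

On the edges of $H$ and on $\{k,i\}$, we have $\Omega_{ab}=\langle x_a,x_b\rangle$, where $x_a$ collects the scaled loadings of the common factors. Any motion of the $x_a$ can be completed to meet all other entries of the equation, using the two-child latent nodes and the observed noise variances.

Thus $(j,l)$ is coupled exactly when $\{k,i\}$ is not locally determined. By Theorem 3.10(1), the effect of $j$ on $i$ is generically identifiable exactly when $\{k,i\}$ is locally determined. ∎
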